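\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing the efficient influence function in arbitrary models\\ by repeated projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient estimators are usually built from the efficient influence function, which can be hard to derive. Carone, Luedtke and van der Laan proposed to compute it by perturbing a distribution, projecting the perturbation onto the model, and differencing the parameter. Their conditions concern the unknown influence function at nearby distributions, and their formula can fail even for a mean in a shape-constrained or conditional independence model. We show that projecting the successive residuals gives a formula that needs no condition on the geometry of the model. It is valid whenever the efficiency bound can be attained locally uniformly. It is also valid for every pathwise differentiable parameter in a class of models whose scores need not form a linear or convex set. The error after $K$ evaluations of the parameter obeys a bound of order $K^{-1/2}$ for influence functions in the span of the scores, and no procedure can improve the constant in this bound. A companion formula returns the entire function without kernel smoothing. Finally, some condition beyond pathwise differentiability is unavoidable, because the efficient influence function is not a Borel function of the model.
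\end{abstract}

\begin{center}{\small\textbf{Keywords:} canonical gradient, efficient influence function, greedy approximation, pathwise differentiability, singular models.}\end{center}

\section{Introduction}

Semiparametric models allow an analyst to use what is known about a distribution while leaving the rest unspecified. The precision attainable in such a model is described by the efficient influence function (EIF). Its variance is the efficiency bound, and it is the main input to one-step and targeted estimators (Bickel et al., 1997; van der Laan and Rose, 2011). Deriving it normally requires a description of the tangent space and a projection onto that space. It is therefore useful to have formulas that give the EIF from optimizations over the model and evaluations of the parameter alone.

For nonparametric models, Frangakis et al.\ (2015) proposed a finite difference in the direction of a point mass. Luedtke et al.\ (2015) and Ichimura and Newey (2022) smoothed the point mass, and Jordan et al.\ (2022) sharpened the error analysis for causal parameters. Two other approaches rest on automatic differentiation. Agrawal et al.\ (2024) treat parametric models with invertible information, and Luedtke (2024) treats compositions of primitives whose adjoint derivatives in the model are known.

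The work closest to ours is that of Carone et al.\ (2016, 2019); see also van der Laan et al.\ (2015). They accommodate a general model by projecting the perturbed distribution onto it before taking the finite difference. Their theorem assumes that the EIF at the projection solves an estimating equation and is suitably continuous, and that a remainder is negligible. These assumptions implicitly restrict the model. To first order, one projection produces one score, whereas the tangent space is the closed \emph{span} of the scores. The two differ at boundary points of shape-constrained models and at singular points of independence models, and there the formula can give a wrong answer.

In this article we remove this restriction by projecting again whatever the previous projection left unexplained, and adding up the finite differences. The formula of Carone et al.\ corresponds to the first term of the sum. As in their proposal, the projections do not involve the parameter. We need neither existence nor continuity of the EIF away from the distribution of interest, and the projections need not be exact or unique. The idea of refitting residuals comes from projection pursuit and matching pursuit (Jones, 1987; Mallat and Zhang, 1993), and our error bound has the form familiar from greedy approximation (DeVore and Temlyakov, 1996; Barron et al., 2008). Here, however, the dictionary is the unknown set of scores. The algorithm sees only the model, whose rescaled neighborhoods need not converge to that set or to any other.

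Section 2 gives the new representations, and Section 3 shows when their conditions hold. Section 4 deals with implementation and contains two lower bounds. Section 5 works out two examples, and Section 6 concludes. We prove Theorem 1 in the text and defer the supporting lemmas and the other theorems to the Appendix.

\section{Numerical calculation of the efficient influence function}

\subsection{Preliminaries}

Let $\M$ be any set of distributions on $\mathbb{R}^d$, let $P\in\M$, and let $\Psi:\M\to\mathbb{R}$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $L_2^0(P)$ for its mean-zero subspace. The measure with $P$-density $g$ is written $gP$. For a distribution $Q$, let $q$ be the $P$-density of its absolutely continuous part and $Q^\perp$ the mass of its singular part. Set
\[
\xi(Q):=2(\sqrt q-1),\qquad\text{so that}\qquad q-1=\xi(Q)+\xi(Q)^2/4 .
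\]
We fix a divergence $D$, which may be the Hellinger, Kullback--Leibler or least squares divergence. For a distribution $F=rP$ these are
\[
D_{\rm H}(F,Q):=8-8\int\sqrt{rq}\,dP,\qquad D_{\rm KL}(F,Q):=2\int r\log(r/q)\,dP,\qquad D_{\rm LS}(F,Q):=\|r-q\|^2,
\]
where $D_{\rm LS}(F,Q):=\infty$ if $Q^\perp>0$.

A family $\{P_t:0<t\le t_0\}\subseteq\M$ is a \emph{regular path with score} $s$ if, as $t\downarrow0$,
\begin{equation}\label{path}
\|\xi(P_t)/t-s\|\to0\qquad\text{and}\qquad D(P,P_t)/t^2\to\|s\|^2 .
\end{equation}
The scores form a cone $\Sc\subseteq L_2^0(P)$, and its closed linear span is the tangent space $T$. We assume throughout that $\Psi$ is pathwise differentiable at $P$: there is $\phi_P\in T$, the EIF, such that $\{\Psi(P_t)-\Psi(P)\}/t\to\ip{\phi_P}{s}$ along every regular path.

For $D_{\rm H}$, condition \eqref{path} is exactly differentiability in quadratic mean, and these are the standard definitions (van der Vaart, 1998, Section 25.3). For the other two divergences, \eqref{path} implies differentiability in quadratic mean, by Lemma 1(c) below. The converse holds for paths $P_t\ll P$ whose densities stay in a fixed compact subset of $(0,\infty)$. All three choices therefore give the same EIF when such paths generate the usual tangent space, and $D_{\rm H}$ can always be used.

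Define
\[
\Rem(Q):=\Psi(Q)-\Psi(P)-\ip{\phi_P}{\xi(Q)},
\]
so that $\Rem(P_t)=o(t)$ along regular paths. For $v$ in the linear span of $\Sc$, let
\[
\|v\|_\Sc:=\inf\Big\{\textstyle\sum_{j=1}^m|c_j|\,\|s_j\|\ :\ v=\sum_{j=1}^m c_js_j,\ s_j\in\Sc,\ m\ge1\Big\}.
\]
We will often use the following elementary fact.
\begin{itemize}
\item[(W)] A sequence that is bounded in $L_2(P)$ and tends to zero in probability tends to zero weakly.
\end{itemize}
The next lemma says that $D$ is nearly Euclidean around $P$. It assumes no bound on $q$.

\begin{lemma}
There is a universal constant $C$ such that the following hold for every distribution $Q$.
\begin{itemize}
\item[(a)] $\|\xi(Q)\|^2+4Q^\perp=-4\int\xi(Q)\,dP=D_{\rm H}(P,Q)\le4D(P,Q)$.
\item[(b)] Let $a\in L_2^0(P)$ satisfy $|a|\le\eta\le1/2$, and let $F=(1+a)P$. Then $D(F,Q)$ is finite if and only if $D(P,Q)$ is, and in that case
\begin{align}
\big|D(F,Q)-\|a\|^2+2\ip{a}{\xi(Q)}-D(P,Q)\big|&\le C\eta\{\|a\|^2+D(P,Q)\},\label{three}\\
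\big\|\min(|1+a-q|,\eta)\big\|^2&\le(1+C\eta)D(F,Q).\label{clip}
\end{align}
\item[(c)] Let $t_n\downarrow0$. If $\xi(Q_n)/t_n\to s$ in probability and $D(P,Q_n)/t_n^2\to\|s\|^2<\infty$, then $\xi(Q_n)/t_n\to s$ in $L_2(P)$ and $Q_n^\perp=o(t_n^2)$.
\end{itemize}
\end{lemma}

\subsection{A single projection}

Let $H_{x,\lambda}\ll P$ be a distribution that concentrates near $x$ as $\lambda\to0$, with $h:=dH_{x,\lambda}/dP-1\in L_2(P)$. Put $P_{\epsilon,\lambda}:=(1-\epsilon)P+\epsilon H_{x,\lambda}=(1+\epsilon h)P$, and let $P^*_{\epsilon,\lambda}$ be its Kullback--Leibler projection onto the members of $\M$ dominated by $P$. Theorem 1 of Carone et al.\ (2016) states that
\begin{equation}\label{old}
\phi_P(x)=\lim_{\lambda\to0}\lim_{\epsilon\to0}\frac{\Psi(P^*_{\epsilon,\lambda})-\Psi(P)}{\epsilon},
\end{equation}
provided that the projection exists and that the EIF $\phi^*$ at $P^*_{\epsilon,\lambda}$ satisfies
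\[
\text{(A1) }\int\phi^*dP_{\epsilon,\lambda}=0,\qquad\text{(A2) }\int\phi^*d(H_{x,\lambda}-P)\to\phi_P(x),\qquad\text{(A3) }\frac{R(P^*_{\epsilon,\lambda},P)}{\epsilon}\to0 .
\]
Here $R(Q,P):=\Psi(Q)-\Psi(P)-\int\phi_Q\,d(Q-P)$, and the limits are iterated as in \eqref{old}. In both examples of Section 5 the parameter is a bounded linear functional, and yet \eqref{old} is false.

\subsection{Arbitrary models}

Fix $\epsilon\le1/16$ and an integer $K\ge1$. Let $\mathcal{C}_\epsilon(g)$ be the function obtained by truncating $g$ to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$ and then subtracting the mean under $P$. Start from $\rho_0:=\mathcal{C}_\epsilon(h)$, and for $k=1,\dots,K+1$ take two steps.
\begin{enumerate}
\item \emph{Project.} Choose $\sigma_k\in\{-1,1\}$ and $Q_k\in\M$ that minimize $D\big((1+\sigma\epsilon\rho_{k-1})P,Q\big)$ over $(\sigma,Q)$, up to an error $o(\epsilon^2)$.
\item \emph{Update the residual.} Set $\rho_k:=\mathcal{C}_\epsilon\big(\rho_{k-1}-\sigma_k(q_k-1)/\epsilon\big)$.
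\end{enumerate}
Since $|\epsilon\rho_k|\le2\sqrt\epsilon\le1/2$, the measures being projected are probability distributions. Near-minimizers always exist, and any choice of them is allowed. Let $N\in\{0,\dots,K\}$ minimize $\|\rho_N\|^2-\|\rho_{N+1}\|^2$, and return
\begin{equation}\label{delta}
\Delta_{\epsilon,\lambda,K}:=\sum_{k=1}^N\sigma_k\frac{\Psi(Q_k)-\Psi(P)}{\epsilon}.
\end{equation}
If $h$ is bounded and $\epsilon$ is small, then $(1+\epsilon\rho_0)P=P_{\epsilon,\lambda}$. In a model dominated by $P$, with $D=D_{\rm KL}$, $\sigma_1=1$ and an exact projection, the first term of \eqref{delta} is thus the slope in \eqref{old}.

\begin{theorem}
Suppose that at least one of the following conditions holds:
\begin{itemize}
\item[(B1)] (condition on the parameter) $\Rem(Q)=o\{D(P,Q)^{1/2}\}$ as $D(P,Q)\to0$ with $Q\in\M$;
\item[(B2)] (condition on the model) if $t_n\downarrow0$, $Q_n\in\M$, $D(P,Q_n)=O(t_n^2)$ and $\xi(Q_n)/t_n\to g$ weakly, then $g\in\Sc$.
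\end{itemize}
Let $\delta_K^2:=\limsup_{\epsilon\to0}(\|\rho_N\|^2-\|\rho_{N+1}\|^2)$. Then $\delta_K\le\|h\|/\sqrt{K+1}$ and
\begin{equation}\label{bound}
\limsup_{\epsilon\to0}\Big|\Delta_{\epsilon,\lambda,K}-\int\phi_P\,dH_{x,\lambda}\Big|\ \le\ \inf_{v\in\operatorname{span}\Sc}\big\{\|h\|\,\|\phi_P-v\|+\delta_K\|v\|_\Sc\big\}.
\end{equation}
The right side tends to zero as $K\to\infty$. Hence, at every $x$ at which $\int\phi_P\,dH_{x,\lambda}\to\phi_P(x)$,
\begin{equation}\label{new}
\phi_P(x)=\lim_{\lambda\to0}\lim_{K\to\infty}\limsup_{\epsilon\to0}\Delta_{\epsilon,\lambda,K}=\lim_{\lambda\to0}\lim_{K\to\infty}\liminf_{\epsilon\to0}\Delta_{\epsilon,\lambda,K}.
\end{equation}
If $H_{x,\lambda}$ is $P$ conditioned on the closed ball of radius $\lambda$ about $x$, then \eqref{new} holds for $P$-almost every $x$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and $K$. All limits are taken as $\epsilon\to0$, and Lemma 1(b) is used with $\eta=2\sqrt\epsilon$. Write $d_k:=D((1+\sigma_k\epsilon\rho_{k-1})P,Q_k)/\epsilon^2$.

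\emph{Step 1: each projection does as well as any fixed score.} We claim that for each $k\le K+1$, $s\in\Sc$ and $\sigma\in\{-1,1\}$,
\begin{equation}\label{key}
\|\rho_k\|^2\le d_k+o(1),\qquad d_k\le\|\rho_{k-1}-\sigma s\|^2+o(1).
\end{equation}
Suppose that $\|\rho_{k-1}\|$ is bounded, as is the case for $k=1$ because $\|\rho_0\|\le\|h\|$. Let $P_t$ be a regular path with score $s$. The pair $(\sigma,P_\epsilon)$ is a candidate in the $k$th projection. By \eqref{three} and \eqref{path}, its criterion value is $\epsilon^2\{\|\rho_{k-1}-\sigma s\|^2+o(1)\}$. This gives the second inequality, and the constant path shows that $d_k$ is bounded. The first inequality follows from \eqref{clip}, since
\[
\epsilon\,|\rho_{k-1}-\sigma_k(q_k-1)/\epsilon|=|1+\sigma_k\epsilon\rho_{k-1}-q_k|
\]
and centering does not increase the norm. By induction, \eqref{key} holds for all $k$, and $\|\rho_k\|\le\|h\|+o(1)$.

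By \eqref{three} and Lemma 1(a), the finite number $y=D(P,Q_k)/\epsilon^2$ satisfies $(1-C\eta)y\le O(1)(1+\sqrt y)$. Therefore
\begin{equation}\label{local}
D(P,Q_k)=O(\epsilon^2),\qquad\|\xi(Q_k)\|=O(\epsilon).
\end{equation}

\emph{Step 2: the truncations are weakly negligible.} By \eqref{local}, $\{q_k-1-\xi(Q_k)\}/\epsilon=\xi(Q_k)^2/(4\epsilon)$ tends to zero in $L_1(P)$. The function $\rho_{k-1}-\sigma_k(q_k-1)/\epsilon$ is thus bounded in probability, and it agrees with its truncation $\tilde\rho_k$ outside a set of vanishing probability. As in Step 1, $\tilde\rho_k$ is bounded in $L_2(P)$. By (W), $\tilde\rho_k-\rho_{k-1}+\sigma_k\xi(Q_k)/\epsilon\to0$ weakly. Testing against the constant function and using Lemma 1(a) gives $\int\tilde\rho_k\,dP\to0$. Hence
\begin{equation}\label{weak}
\rho_k-\rho_{k-1}+\sigma_k\xi(Q_k)/\epsilon\to0\quad\text{weakly}.
\end{equation}
Take inner products with $\phi_P$ and sum over $k\le N\le K$. Since $\rho_0\to h$ in $L_2(P)$,
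\begin{equation}\label{identity}
\Delta_{\epsilon,\lambda,K}-\int\phi_P\,dH_{x,\lambda}=-\ip{\phi_P}{\rho_N}+\sum_{k=1}^N\sigma_k\frac{\Rem(Q_k)}{\epsilon}+o(1).
\end{equation}

\emph{Step 3: the selected residual is nearly orthogonal to the scores.} The $K+1$ decrements $\|\rho_{k-1}\|^2-\|\rho_k\|^2$ sum to at most $\|h\|^2$, and each is at least $-o(1)$. Thus $0\le\delta_K^2\le\|h\|^2/(K+1)$. Let $s\in\Sc$ and $c>0$. Inequality \eqref{key}, applied to $cs$ with both signs, gives
\[
2c\,|\ip{\rho_N}{s}|\le\|\rho_N\|^2-\|\rho_{N+1}\|^2+c^2\|s\|^2+o(1).
\]
Taking the upper limit and optimizing over $c$ yields $\limsup|\ip{\rho_N}{s}|\le\delta_K\|s\|$. By linearity, $\limsup|\ip{\rho_N}{v}|\le\delta_K\|v\|_\Sc$ for every $v\in\operatorname{span}\Sc$. Since $\limsup\|\rho_N\|\le\|h\|$, the right side of \eqref{bound} bounds $\limsup|\ip{\phi_P}{\rho_N}|$.

\emph{Step 4: the remainders are negligible.} In view of \eqref{identity}, the bound \eqref{bound} follows once we show that $\Rem(Q_k)=o(\epsilon)$ for each $k$. Under (B1) this is immediate from \eqref{local}.

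Assume (B2). We show by induction on $k$ that every sequence $\epsilon\downarrow0$ has a subsequence along which $\rho_k$ converges in norm and $\Rem(Q_k)/\epsilon\to0$. Suppose that $\rho_{k-1}\to\rho$ in norm, which is true for $k=1$. By \eqref{local} we can pass to a subsequence along which
\[
\sigma_k=\sigma,\qquad\xi(Q_k)/\epsilon\to g\ \text{weakly},\qquad D(P,Q_k)/\epsilon^2\to b .
\]
By \eqref{three}, $d_k\to\|\rho\|^2-2\sigma\ip{\rho}{g}+b$. By (B2), $g$ is a score, so \eqref{key} with $s=g$ gives $b\le\|g\|^2$.

Let $\zeta_k:=(q_k-1)/\max(1,q_k)$. The inequalities \eqref{pointwise} in the Appendix give $\|\zeta_k\|^2\le D(P,Q_k)$ and $|\zeta_k-\xi(Q_k)|\le\xi(Q_k)^2$. By (W), $\zeta_k/\epsilon\to g$ weakly, while $\limsup\|\zeta_k/\epsilon\|^2\le b\le\|g\|^2$. The convergence is therefore in norm, and $b=\|g\|^2$. It follows that $\xi(Q_k)/\epsilon\to g$ in probability, and then in norm by Lemma 1(c).

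Take a regular path with score $g$, and replace its value at each $t=\epsilon$ of the subsequence by $Q_k$. The new family still satisfies \eqref{path}, so pathwise differentiability gives $\Rem(Q_k)/\epsilon\to0$. Moreover, $\rho_k\to\rho-\sigma g$ weakly by \eqref{weak}, and $\limsup\|\rho_k\|^2\le\lim d_k=\|\rho-\sigma g\|^2$. So $\rho_k$ converges in norm, and the induction is complete.

Finally, $\operatorname{span}\Sc$ is dense in $T$ and $\delta_K\to0$, so the right side of \eqref{bound} tends to zero. This proves \eqref{new}. The last assertion follows from the Lebesgue--Besicovitch theorem: for any Radon measure on $\mathbb{R}^d$, the averages of an integrable function over shrinking balls converge to that function almost everywhere (Evans and Gariepy, 1992, Section 1.7).
\end{proof}

Step 4 also identifies the limiting iteration under (B2). By \eqref{key}, $\sigma g$ is a nearest point to $\rho$ in $\Sc\cup(-\Sc)$, and the next residual is $\rho-\sigma g$. Under (B1) no limiting iteration need exist, and the proof does not use one.

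\subsection{The entire function}

Like \eqref{old}, formula \eqref{new} must be recomputed for each $x$. Carone et al.\ (2016, Section 6) raised the problem of finding representations that deliver the whole function. Under (B1) this is possible in every model, if the optimization is allowed to involve $\Psi$.

Fix $L>0$ and put $\varphi_0:=0$. For $k=1,\dots,K$, choose $\sigma_k\in\{-1,1\}$ and $Q_k\in\M$ that maximize
\[
\sigma\big\{\Psi(Q)-\Psi(P)-\ip{\varphi_{k-1}}{\xi(Q)}\big\}\qquad\text{subject to }D(P,Q)\le\epsilon^2,
\]
up to an error $o(\epsilon)$. Then set $\varphi_k:=\frac{L}{k\epsilon}\sum_{j=1}^k\sigma_j\xi(Q_j)$.

\begin{theorem}
Under (B1),
\[
\limsup_{\epsilon\to0}\|\varphi_K-\phi_P\|\le\inf_{\|v\|_\Sc<L}\|\phi_P-v\|+\frac{\|\phi_P\|+2L}{\sqrt K}.
\]
In particular, with $L=K^{1/4}$ we have $\lim_{K\to\infty}\limsup_{\epsilon\to0}\|\varphi_K-\phi_P\|=0$.
\end{theorem}

No bandwidth is involved, and the dimension $d$ does not enter the bound. The first iteration looks for a least favorable direction, in the spirit of Stein (1956) and Donoho and Liu (1991). The averaging is that of the conditional gradient method (Frank and Wolfe, 1956; Jones, 1992).

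\section{Verification of technical conditions}

\subsection{The condition on the parameter}

Condition (B1) asks that $\phi_P$ be a Fr\'echet derivative at the single point $P$. For bounded $g$, Lemma 1(a) gives
\begin{equation}\label{linear}
\Big|\int g\,d(Q-P)-\ip{g}{\xi(Q)}\Big|\le\sup|g|\cdot\{\|\xi(Q)\|^2/4+Q^\perp\}\le\sup|g|\cdot D(P,Q).
\end{equation}
When $\phi_P$ is bounded, we may therefore replace $\ip{\phi_P}{\xi(Q)}$ by $\int\phi_P\,dQ$ in (B1). For $D_{\rm LS}$ this replacement is always allowed, by (W) applied to $\{q-1-\xi(Q)\}/\|q-1\|$.

In particular, (B1) holds for $D_{\rm LS}$ if $\|\phi_Q-\phi_P\|\to0$ and $R(Q,P)=O(\|q-1\|^2)$ as $D_{\rm LS}(P,Q)\to0$. These are neighborhood versions of the assumptions that Carone et al.\ (2016) use to verify (A2) and (A3). Much less is needed, as the following characterization shows.

\begin{theorem}
Condition (B1) holds if and only if there are estimators $\psi_n$, based on independent observations $X_1,\dots,X_n$, such that:
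\begin{itemize}
\item[(a)] $\psi_n=\Psi(P)+n^{-1}\sum_{i=1}^n\phi_P(X_i)+o_P(n^{-1/2})$ under sampling from $P$;
\item[(b)] $\sqrt n\{\psi_n-\Psi(Q_n)\}$ converges in law to $N(0,\|\phi_P\|^2)$ under sampling from $Q_n$, for every sequence $Q_n\in\M$ with $D(P,Q_n)=O(1/n)$.
\end{itemize}
\end{theorem}

Thus Theorems 1 and 2 apply to every problem that has an efficient estimator whose normal approximation is locally uniform, whatever the model. Property (b) is stronger than regularity along each path. Theorem 3 is a locally uniform analogue of the link between regular estimation and differentiability found by van der Vaart (1991), and its proof uses standard tools. The estimator constructed from (B1) depends on $P$, so that direction concerns local attainability only.

\subsection{The condition on the model}

Condition (B2) is a weak-topology version of the approximation of a model by a cone (Chernoff, 1954), close to the set convergence of Mosco (1969). It does not require $\Sc$ to be linear or convex. When it holds, one set of projections serves every pathwise differentiable parameter.

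\begin{theorem}
Condition (B2) holds in each of the following cases:
\begin{itemize}
\item[(a)] $\M$ is convex and $D=D_{\rm LS}$;
\item[(b)] $\M$ is convex, and its members have $P$-densities with values in a fixed compact subset of $(0,\infty)$;
\item[(c)] $\M$ is a finite union of models that contain $P$ and satisfy (B2).
\end{itemize}
\end{theorem}

\section{Practical considerations}

\subsection{Projection onto simpler sets}

The expensive part of \eqref{old} is the optimization over the whole model. Under (B1) it can be avoided. Let $\M'\subseteq\M$ be any subset that contains $P$ and has the same tangent space. It has the same EIF and inherits (B1), so Theorems 1 and 2 may be run on $\M'$.

For example, consider a model $\{P_{\theta,\eta}\}$ whose tangent space at $(\theta_0,\eta_0)$ is generated by the scores for $\theta$ and for $\eta$. One may take $\M'=\{P_{\theta,\eta_0}\}\cup\{P_{\theta_0,\eta}\}$ and vary one component at a time. One may even use a union of one-dimensional submodels whose scores have dense span in $T$. Repeated projection is therefore of use in smooth models as well.

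\subsection{The number of projections}

The quantity $\|\rho_N\|^2-\|\rho_{N+1}\|^2$ is a by-product of the algorithm and can be monitored. When $\delta_K=0$, the right side of \eqref{bound} is zero and no further projections are needed. In general, for $\phi_P\in\operatorname{span}\Sc$, the limiting error is at most
\begin{equation}\label{sharp}
\frac{\|h\|\,\|\phi_P\|_\Sc}{\sqrt{K+1}} .
\end{equation}
Formula \eqref{delta} evaluates $\Psi$ at $P$ and at no more than $K$ other distributions. No method with this budget has a better guarantee.

\begin{theorem}
For every $K$ there are a model $\M$ satisfying (B2), a distribution $P\in\M$, and an atom $x$ of $P$ with the following properties. The point mass at $x$ has $\|h\|=1$. Consider any deterministic procedure that knows $\M$, $P$ and $x$, and evaluates $\Psi$ at $P$ and at $K$ or fewer other members of $\M$, chosen adaptively. Then for some linear parameter that satisfies (B1) and has $\|\phi_P\|_\Sc=1$, the output of the procedure differs from $\phi_P(x)$ by at least $1/\sqrt{K+1}$.
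\end{theorem}

So \eqref{sharp} is the exact minimax error, and the limit over $K$ in \eqref{new} cannot be replaced by a fixed number of evaluations.

\subsection{The need for a condition}

One may ask whether a more elaborate formula, perhaps with more limits, could work under pathwise differentiability alone. It cannot, even for one fixed linear parameter.

Let $P$ put mass $1/2$ at the point $2$ and spread mass $1/2$ uniformly on $(-1,1)$, and let $\Psi(Q):=2Q(\{2\})$. Let $\mathbb{M}$ be the collection of models that contain $P$, are dominated by $P$, and whose densities take values in $[1/2,3/2]$ and form a compact subset of $L_2(P)$. Equip $\mathbb{M}$ with the Hausdorff metric. The parameter $\Psi$ is pathwise differentiable in every $\M\in\mathbb{M}$. Denote its EIF by $\phi_{P,\M}$.

\begin{theorem}
No Borel function $\Gamma:\mathbb{M}\to\mathbb{R}$ satisfies $|\Gamma(\M)-\phi_{P,\M}(2)|<3/8$ for all $\M\in\mathbb{M}$.
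\end{theorem}

Borel functions are closed under arithmetic operations and under limits, upper limits and lower limits of sequences. Hence no formula built by countably many such operations from Borel quantities gives the EIF in all models. This includes every iterated limit of finite differences along measurably selected projections.

\section{Illustration}

In both examples we use $D_{\rm KL}$, and all calculations are exact.

\subsection{Example 1: The mean of a monotone density}

\subsubsection{Background}

Let $\M$ consist of the distributions on $(0,1)$ with a nonincreasing density. Let $P$ be uniform, and let $\Psi$ be the mean. The densities $1+t(1/2-u)$ form a regular path with score $1/2-u$. The gradient $u-1/2$ therefore lies in $T$, so $\phi_P(u)=u-1/2$ and $\|\phi_P\|_\Sc=1/\sqrt{12}$. Condition (B1) holds by \eqref{linear}.

\subsubsection{Results}

Take $H_{x,\lambda}$ uniform on $(x-\lambda,x+\lambda)$, with $\lambda<\min(x,1-x)$. Let $r$ be the density of $P_{\epsilon,\lambda}$. Its projection has density
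\[
q^*(u)=1-\epsilon+\epsilon\,I(u<x+\lambda)/(x+\lambda).
\]
Indeed, $r/q^*-1$ integrates to zero, is negative to the left of $x-\lambda$, and is nonnegative to the right. For every nonincreasing density $q$ we thus have $\int r\log(q/q^*)\le\int q(r/q^*-1)\le0$, with equality throughout only if $q=q^*$.

The slope in \eqref{old} equals $(x+\lambda-1)/2$. A single projection therefore returns $(x-1)/2$, which is wrong at every $x\in(0,1)$. By contrast, $\int\phi_P\,dH_{x,\lambda}=\phi_P(x)$ and $\|h\|^2\le1/(2\lambda)$, so Theorem 1 gives
\[
\limsup_{\epsilon\to0}|\Delta_{\epsilon,\lambda,K}-\phi_P(x)|\le\{24\lambda(K+1)\}^{-1/2}.
\]

\subsection{Example 2: A moment under two independence constraints}

\subsubsection{Background}

The failure above is not only a matter of one-sided paths. Let $X=(Y_1,Y_2,Z)$, and let $P$ be uniform on $(-1,1)^2\times\{-1,1\}$. Let $\M$ consist of all $Q\ll P$ under which $Y_1$ and $Y_2$ are independent, both marginally and given $Z$. Under conditional independence, the covariance of $I(Y_1\in A_1)$ and $I(Y_2\in A_2)$ is
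\[
Q(Z=1)Q(Z=-1)\prod_{j=1,2}\{Q(Y_j\in A_j\mid Z=1)-Q(Y_j\in A_j\mid Z=-1)\}.
\]
This gives the known decomposition $\M=\M_1\cup\M_2$ (see Dawid, 1980), where $\M_j$ requires $Y_j$ to be independent of the other two coordinates jointly.

Let $\Psi(Q):=E_Q\{Z(Y_1+Y_2)\}$. The densities $1+tzy_j$ lie in $\M$ for both signs of $t$. Hence $\phi_P(x)=z(y_1+y_2)$, and (B1) holds by \eqref{linear}.

\subsubsection{Results}

Let $H_{x,\lambda}$ fix $Z=z$ and be uniform on a small square centered at $(y_1,y_2)$. The projection of $P_{\epsilon,\lambda}$ onto $\M_1$ is the product of its marginals for $Y_1$ and $(Y_2,Z)$. There $\Psi$ equals $\epsilon zy_2+\epsilon^2zy_1$. The case of $\M_2$ is symmetric. Every limit point of the slope in \eqref{old} is thus $zy_1$ or $zy_2$, and is wrong whenever $y_1y_2\ne0$.

Repeated projection gives the exact answer with $K=2$. To see this, we first check (B2). For $Q\in\M_1$ we have $\xi(Q)=\xi_1+\xi_2+\xi_1\xi_2/2$, where $\xi_1$ and $\xi_2$ correspond to the two marginals. They satisfy $\|\xi_i\|\le\|\xi(Q)\|$ and $\|\xi_1\xi_2\|=\|\xi_1\|\|\xi_2\|$. The weak limits in (B2) therefore lie in the space $T_1$ of sums $s_1(y_1)+s_2(y_2,z)$ of elements of $L_2^0(P)$. Each such sum is the score of the path with densities $\{1+t\mathcal{C}_t(s_1)\}\{1+t\mathcal{C}_t(s_2)\}$. The same argument applies to $\M_2$, so (B2) holds with $\Sc=T_1\cup T_2$.

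The analysis-of-variance decomposition gives $T_j=E\oplus E_j$, where $E$ is the space of main effects and $E_1$, $E_2$ are orthogonal interaction spaces. By the remark after Theorem 1, the first limiting step removes the component of $h$ in one of the $T_j$, and the second removes its component in the other interaction space. The third decrement then tends to zero. Thus $\delta_K=0$ for $K\ge2$, and \eqref{bound} gives $\lim_{\epsilon\to0}\Delta_{\epsilon,\lambda,K}=z(y_1+y_2)$.

\section{Concluding remarks}

Repeated projection computes the EIF from the same ingredients as a single projection. It does so in every model in which the efficiency bound is attainable locally uniformly, and with the smallest possible worst-case error for a given number of evaluations.

Some limitations should be noted. Theorem 6 shows that a condition is needed, but we do not claim that (B1) or (B2) is necessary in an individual problem. Conditions (A1)--(A3) concern one path only, and so do not formally imply either of ours. Our conditions carry no rate, and we accordingly give no rate in $\epsilon$. Finally, the results concern the EIF at a given distribution. The efficiency of an estimator built from it still depends on the quality of the initial estimator, and a targeted estimator also needs a fluctuation that stays within the model.

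\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Agrawal, R., Witty, S., Zane, A. and Bingham, E. (2024). Automated efficient estimation using Monte Carlo efficient influence functions. arXiv:2403.00158.
\item Barron, A.R., Cohen, A., Dahmen, W. and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1997). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Springer.
\item Carone, M., Luedtke, A.R. and van der Laan, M.J. (2016, 2019). Toward computerized efficient estimation in infinite-dimensional models. arXiv:1608.08717; journal version in \emph{J. Amer. Statist. Assoc.} 114, 1174--1190.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25.
\item Dawid, A.P. (1980). Conditional independence for statistical operations. \emph{Ann. Statist.} 8.
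\item DeVore, R.A. and Temlyakov, V.N. (1996). Some remarks on greedy algorithms. \emph{Adv. Comput. Math.} 5.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item Evans, L.C. and Gariepy, R.F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Frangakis, C.E., Qian, T., Wu, Z. and D\'iaz, I. (2015). Deductive derivation and Turing-computerization of semiparametric efficient estimation. \emph{Biometrics} 71.
\item Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3.
\item Ichimura, H. and Newey, W.K. (2022). The influence function of semiparametric estimators. \emph{Quant. Econ.} 13.
\item Jones, L.K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. \emph{Ann. Statist.} 15.
\item Jones, L.K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.} 20.
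\item Jordan, M.I., Wang, Y. and Zhou, A. (2022). Data-driven influence functions for optimization-based causal inference. arXiv:2208.13701.
\item Kechris, A.S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.
\item Luedtke, A.R., Carone, M. and van der Laan, M.J. (2015). Discussion of Frangakis et al. \emph{Biometrics} 71.
\item Mallat, S.G. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.} 41.
\item Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. \emph{Adv. Math.} 3.
\item Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1.
\item van der Laan, M.J., Carone, M. and Luedtke, A.R. (2015). Computerizing efficient estimation of a pathwise differentiable target parameter. U.C. Berkeley Division of Biostatistics Working Paper 340.
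\item van der Laan, M.J. and Rose, S. (2011). \emph{Targeted Learning}. Springer.
\item van der Vaart, A.W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma 1]
We have $D(P,Q)=\int f(q)\,dP+cQ^\perp$, where $(f(y),c)$ is $(4(\sqrt y-1)^2,4)$ for $D_{\rm H}$, $(2(y-1-\log y),2)$ for $D_{\rm KL}$, and $((y-1)^2,\infty)$ for $D_{\rm LS}$. For $y\ge0$, put $\xi=2(\sqrt y-1)$ and $\zeta=(y-1)/\max(1,y)$. Then $\log y\le\xi\le y-1=\xi+\xi^2/4$, and
\begin{equation}\label{pointwise}
\xi^2\le4f(y),\qquad\zeta^2\le f(y),\qquad|\zeta-\xi|\le\xi^2 .
\end{equation}
For $D_{\rm H}$ and $D_{\rm LS}$, the first two inequalities follow from $|\xi|\le2|y-1|$ and $|\zeta|\le\min(|\xi|,|y-1|)$. For $D_{\rm KL}$, the first follows from $\xi^2/4\le y-1-\log y$, and the second from Taylor's theorem, since $f''\ge2/\max(1,y)^2$ between $1$ and $y$. For the third, $\zeta-\xi=\xi^2/4$ if $y\le1$, and $\zeta-\xi=\{1-(1+y^{-1/2})^2\}\xi^2/4$ if $y>1$.

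(a) The identities follow by expanding the square, and the inequality follows from \eqref{pointwise}.

(b) Write $r=1+a$. The claim about finiteness holds because $1/2\le r\le3/2$. A Taylor expansion gives $|D(F,P)-\|a\|^2|\le C\eta\|a\|^2$. Direct calculation shows that
\[
D(F,Q)-D(F,P)-D(P,Q)=
\begin{cases}
-2\ip{\xi(F)}{\xi(Q)}&\text{for }D_{\rm H},\\
-2\int a\log q\,dP&\text{for }D_{\rm KL},\\
-2\ip{a}{q-1}&\text{for }D_{\rm LS}.
\end{cases}
\]
In these three cases use, respectively, $|\xi(F)-a|\le\eta|a|$, $0\le\xi(Q)-\log q\le f(q)/2$, and $q-1-\xi(Q)=\xi(Q)^2/4$. Together with (a), they show that the right side is within $C\eta\{\|a\|^2+D(P,Q)\}$ of $-2\ip{a}{\xi(Q)}$. This proves \eqref{three}.

Inequality \eqref{clip} is trivial for $D_{\rm LS}$. In the other two cases $D(F,Q)\ge\int rf(q/r)\,dP$. With $m=\min(|q-r|,\eta)$, the second inequality in \eqref{pointwise} gives
\[
rf(q/r)\ge r\Big(\frac{|q-r|}{r+|q-r|}\Big)^2\ge\frac{r\,m^2}{(r+\eta)^2}\ge\frac{1-\eta}{(1+2\eta)^2}\,m^2 ,
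\]
and \eqref{clip} follows.

(c) Since $f(y)/\xi^2\to1$ as $y\to1$, we have $f(q_n)/t_n^2\to s^2$ in probability. Fatou's lemma and the hypothesis force $\int f(q_n)\,dP/t_n^2\to\|s\|^2$ and $Q_n^\perp=o(t_n^2)$. By Scheff\'e's lemma, $f(q_n)/t_n^2$ converges in $L_1(P)$. Then $\xi(Q_n)^2/t_n^2$ is uniformly integrable by \eqref{pointwise}, which gives convergence in $L_2(P)$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $g_k:=\sigma_k\xi(Q_k)/\epsilon$. By Lemma 1(a), $\|g_k\|\le2$, so $\|\varphi_k\|\le2L$. By (B1), the $k$th criterion divided by $\epsilon$ equals $\ip{\phi_P-\varphi_{k-1}}{\sigma\xi(Q)/\epsilon}+o(1)$, uniformly over the feasible $Q$. If $P_t$ is a regular path whose score satisfies $\|s\|<1$, then $P_\epsilon$ is feasible for small $\epsilon$. Hence
\[
|\ip{\phi_P-\varphi_{k-1}}{s}|\le\ip{\phi_P-\varphi_{k-1}}{g_k}+o(1).
\]
Any $v$ with $\|v\|_\Sc<L$ can be written as a finite sum $\sum_jc_js_j$ with $s_j\in\Sc$, $\|s_j\|<1$ and $\sum_j|c_j|\le L$. With $u_k:=k(\phi_P-\varphi_k)$, it follows that $\ip{u_{k-1}}{v-Lg_k}\le o(1)$.

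Put $\gamma:=\|\phi_P-v\|$ and $B:=\|\phi_P\|+2L$. Since $u_k=u_{k-1}+\phi_P-Lg_k$,
\[
\|u_k\|^2\le\|u_{k-1}\|^2+2\gamma\|u_{k-1}\|+B^2+o(1)\le(\|u_{k-1}\|+\gamma)^2+B^2+o(1).
\]
We have $u_0=0$ and $(k\gamma+B\sqrt{k-1})^2+B^2\le(k\gamma+B\sqrt k)^2$. Induction gives $\limsup\|u_K\|\le K\gamma+B\sqrt K$. Divide by $K$ and take the infimum over $v$. The last claim holds because $\operatorname{span}\Sc$ is dense in $T$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Call a sequence $Q_n\in\M$ local if $D(P,Q_n)=O(1/n)$. Condition (B1) is equivalent to $b_n:=\sqrt n\,\Rem(Q_n)\to0$ for every local sequence. Indeed, a sequence violating (B1) has a subsequence whose terms $Q$ can be placed at the distinct indices $n=\lceil1/D(P,Q)\rceil$, with $P$ placed at all other indices.

Assume (B1). Let $g_n$ be $\phi_P$ truncated at $\pm n^{1/8}$ and centered under $P$, and let $\psi_n:=\Psi(P)+n^{-1}\sum_ig_n(X_i)$. Since $\|g_n-\phi_P\|\to0$, (a) holds. For a local sequence, \eqref{linear} applied to $g_n$ and to $g_n^2$ gives
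\[
\sqrt n\Big\{\int g_n\,dQ_n-\ip{\phi_P}{\xi(Q_n)}\Big\}\to0,\qquad\int g_n^2\,dQ_n\to\|\phi_P\|^2 .
\]
Because $\sup|g_n|=o(\sqrt n)$ and $b_n\to0$, Lindeberg's theorem gives (b).

Conversely, assume (a) and (b), and let $Q_n$ be local. The product measures $Q_n^n$ need not be contiguous to $P^n$, so we extract a contiguous part. Let $m_n:=\int\min(q_n,4)\,dP$, $\bar q_n:=\min(q_n,4)/m_n$ and $\bar Q_n:=\bar q_nP$. On $\{q_n>4\}$ we have $q_n\le\xi(Q_n)^2$, so $1-m_n=O(1/n)$ by Lemma 1(a). Hence there is $c>0$ such that, for large $n$,
\begin{equation}\label{dom}
Q_n^n\ge m_n^n\bar Q_n^n\ge c\,\bar Q_n^n .
\end{equation}
Since $|\min(q_n,4)-1|\le\frac32|\xi(Q_n)|$, we have $\|\bar q_n-1\|^2=O(1/n)$. The likelihood ratio of $\bar Q_n^n$ to $P^n$ thus has bounded second moment, and $\bar Q_n^n$ is contiguous to $P^n$.

The functions $\sqrt n\{\bar q_n-1-\xi(Q_n)\}$ are bounded in $L_2(P)$ and tend to zero in $L_1(P)$. By (W),
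\[
\sqrt n\Big\{\int\phi_P\,d\bar Q_n-\ip{\phi_P}{\xi(Q_n)}\Big\}\to0 .
\]
As $\bar q_n$ is uniformly bounded and tends to $1$ in probability, Lindeberg's theorem applies to the $\phi_P(X_i)$ under $\bar Q_n$, with limiting variance $\|\phi_P\|^2$. Let $Z_n:=\sqrt n\{\psi_n-\Psi(Q_n)\}$. By (a) and contiguity, $Z_n+b_n$ converges in law to $N(0,\|\phi_P\|^2)$ under $\bar Q_n^n$.

By (b) and \eqref{dom}, $Z_n$ is tight under $\bar Q_n^n$, so $b_n$ is bounded. If $b$ is a limit point of $b_n$, passing to the limit in \eqref{dom} gives $N(0,\|\phi_P\|^2)\ge c\,N(-b,\|\phi_P\|^2)$ as measures. This forces $b=0$: otherwise the ratio of the two normal densities is unbounded or, if $\phi_P=0$, the two laws are distinct point masses.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Let $Q_n$, $t_n$ and $g$ be as in (B2). In cases (a) and (b), $\|q_n-1\|=O(t_n)$, so $(q_n-1)/t_n\to g$ weakly by (W). The set $A:=\{q-1:Q\in\M,\ D_{\rm LS}(P,Q)<\infty\}$ is convex and contains $0$. The sets $A/t$ therefore increase as $t\downarrow0$, and their union is convex. The weak and norm closures of this union coincide, so the distance from $g$ to $A/t$ tends to zero.

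Choose $P_t=p_tP\in\M$ with $(p_t-1)/t\to g$ in $L_2(P)$. Both $\xi(P_t)^2$ and $f(p_t)$ are bounded by a constant multiple of $(p_t-1)^2$. Uniform integrability then gives \eqref{path} with $s=g$.

In case (c), pass to a subsequence that lies in one of the models.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Let $P$ have exactly $K+2$ support points, with $P(\{x\})=1/2$. The point mass at $x$ has $h=2I_{\{x\}}-1$, so $\|h\|=1$. By a rotation, we can choose an orthonormal basis $s_0,\dots,s_K$ of $L_2^0(P)$ with $\sum_js_j=\sqrt{K+1}\,h$. Then $s_j(x)=\ip{s_j}{h}=1/\sqrt{K+1}$.

Let $\M$ be the union over $j$ of the segments $\{(1+ts_j)P:|t|\le t_0\}$, where $t_0\max_j\sup|s_j|\le1/2$. It satisfies (B2) by Theorem 4. The parameters $\Psi_{j,\pm}(Q):=\pm\int s_j\,dQ$ satisfy (B1) by \eqref{linear}. Their EIFs are $\pm s_j$, and $\|s_j\|_\Sc=1$.

Answer every query of the procedure with $0$. There is a $j$ such that no point of the $j$th segment other than $P$ is queried. Both $\Psi_{j,+}$ and $\Psi_{j,-}$ vanish on the other segments, so the procedure gives the same output for both. Their EIF values at $x$ are $\pm1/\sqrt{K+1}$, and one of these is at distance at least $1/\sqrt{K+1}$ from the output.
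\end{proof}

\begin{proof}[Proof of Theorem 6]
A tree is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. Trees form a Polish space under pointwise convergence of their indicator functions. The set of trees with an infinite branch is complete analytic, and hence not Borel (Kechris, 1995, Theorem 27.1). We construct a continuous map $\mathcal{T}\mapsto\M_{\mathcal T}$ from trees to $\mathbb{M}$ such that $\phi_{P,\M_{\mathcal T}}(2)\ge3/4$ if $\mathcal T$ has an infinite branch, and $\phi_{P,\M_{\mathcal T}}(2)=0$ otherwise. If $\Gamma$ existed, the trees with an infinite branch would form the Borel set $\{\mathcal T:\Gamma(\M_{\mathcal T})>3/8\}$, which is a contradiction.

\emph{Construction.} Let $\tau\mapsto n(\tau)$ be a bijection from the nonempty finite sequences to the positive integers, and let $|\tau|$ denote length. For $t\ne0$ define
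\[
e(u):=2I(u=2)-1,\quad e_\tau(u):=2\cos\{\pi n(\tau)u\}I(|u|<1),\quad w_t(u):=2\sin(u/t)I(|u|<1).
\]
The functions $e$ and $e_\tau$ are orthonormal in $L_2^0(P)$. Each $w_t$ has mean zero and is orthogonal to all of them. As $t\to0$, we have $w_t\to0$ weakly and $\|w_t\|\to1$. Put $\kappa_\tau(t):=\max\{0,1-n(\tau)|t|\}$. For a finite or infinite sequence $\alpha$, let
\[
g_\alpha(t):=e+w_t+\sum_\tau2^{-|\tau|}\kappa_\tau(t)(e_\tau-w_t),
\]
where the sum runs over the nonempty finite initial segments $\tau=\alpha|k$ of $\alpha$. The function $g_\alpha(t)-e$ is a convex combination of functions bounded by $2$, so $|g_\alpha(t)|\le3$. Set
\[
\M_{\mathcal T}:=\{P\}\cup\big\{(1+tg_\alpha(t))P:\ \alpha\in\mathcal T,\ 0<|t|\le1/6\big\}.
\]
For $|t|\ge1/m$, only the $\tau$ with $n(\tau)<m$ contribute to $g_\alpha(t)$. The corresponding part of $\M_{\mathcal T}$ is thus a finite union of compact arcs, determined by which of these finitely many $\tau$ belong to $\mathcal T$. The rest of the model lies within $L_2(P)$-distance $3/m$ of $P$. Hence $\M_{\mathcal T}\in\mathbb{M}$, and the map is continuous.

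Since the densities lie in $[1/2,3/2]$, a path is regular with score $s$ exactly when $(p_t-1)/t\to s$ in $L_2(P)$. Since $\Psi(Q)=1+\int e\,dQ$, the EIF $\phi$ is the orthogonal projection of $e$ onto $T$. Therefore $\phi(2)=\ip{\phi}{e}=\|\phi\|^2$.

\emph{Trees with an infinite branch.} Let $\beta$ be such a branch. For each $t\ne0$ we have $g_\beta(t)=g_{\beta|k}(t)$ for large $k$, so $(1+tg_\beta(t))P\in\M_{\mathcal T}$ whenever $0<|t|\le1/6$. As $t\to0$, $g_\beta(t)$ converges in norm to $s:=e+\sum_{k\ge1}2^{-k}e_{\beta|k}$. Thus $s$ is a score, and $\|\phi\|^2\ge\ip{e}{s}^2/\|s\|^2=3/4$.

\emph{Trees without an infinite branch.} It suffices to show that a nonzero score $s$ produces an infinite branch. There are $\epsilon_j\downarrow0$, $\alpha_j\in\mathcal T$ and $t_j\ne0$ with $t_jg_{\alpha_j}(t_j)/\epsilon_j\to s$ in norm. Taking inner products with $e$ gives $t_j/\epsilon_j\to a:=\ip{s}{e}$. Since $\|s\|\le3|a|$, we have $a\ne0$. So $t_j\to0$, and $g_{\alpha_j}(t_j)$ converges in norm.

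The component of $g_{\alpha_j}(t_j)$ orthogonal to $e$ and to all the $e_\tau$ is $c_jw_{t_j}$, where
\[
c_j=1-\sum_{k=1}^{|\alpha_j|}2^{-k}\kappa_{\alpha_j|k}(t_j).
\]
This component converges in norm and tends to zero weakly, so $c_j\to0$. Consequently, for each $k$, we have $|\alpha_j|\ge k$ for large $j$, and $\kappa_{\alpha_j|k}(t_j)\to1$. Projecting onto the closed span of $\{e_\tau:|\tau|=k\}$ now shows that $e_{\alpha_j|k}$ converges in norm. By orthonormality, $\alpha_j|k$ is eventually constant in $j$. These eventual values belong to $\mathcal T$ and extend one another, so they form an infinite branch.
\end{proof}

\end{document}
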